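# Channel-Independent Block Term Decompositions Limit Convolutive Blind Source Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The TCBSS method of Le et al. separates $R$ sources, seen by $M$ sensors through filters of order $L$, by fitting a block term decomposition to covariance matrices of windows of length $L'$. Its uniqueness guarantee requires $R(L+L')\le ML'$. We show how far this condition can be relaxed. The obstruction is that some loading factors, depending only on the dimensions, fit every block Toeplitz tensor.

For exact data and $L\ge4M$, the limit is exactly $2M-2$ sources. Generic mixtures of that many sources decompose uniquely, given long windows and enough lags. With one more source, a fixed factor fits all data exactly.

Approximate fits appear much earlier. If $\kappa=R(L+L')/M-L'$ is positive, a factor built from sinusoids has relative error at most $3L'^2\exp(-\kappa/(40R\log(2+L'/\kappa)))$. When $(\kappa+2)/L'$ is small, this is optimal up to the polynomial prefactor and an absolute constant in the exponent. We deduce an exponential sample bound for $R=M$, when $L'/L\ge2M$ is a fixed integer, the sensor noise is white Gaussian, the signal-to-noise ratio is bounded and a prescribed large set of lags is used. At each sample size between a polynomial and an exponential in $L$, with probability at least $0.9$, every global minimizer of the second-order TCBSS criterion is far from the channel.

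**Keywords:** Blind source separation, block term decomposition, joint block diagonalization, Toeplitz matrices, uniqueness, lower bounds.

## 1. Introduction

We study the real convolutive blind source separation (BSS) model
$$x_i[t]=\sum_{r=1}^R\sum_{\ell=0}^L a_{ir}[\ell]\,s_r[t-\ell],\qquad i=1,\dots,M,\tag{1}$$
with zero-mean, stationary and mutually uncorrelated sources. The TCBSS method of Le, Abed-Meraim, Ravier, Buttelli and Holobar [1] stacks $L'$ consecutive samples of each sensor into a vector $\underline x[t]$. Put $m=ML'$ and $n=L+L'$. The covariance matrices $X_k=\mathbb E\,\underline x[t]\underline x[t-\tau_k]^\top$ satisfy
$$X_k=\sum_{r=1}^R A_rG_{rk}A_r^\top,\qquad k=1,\dots,N,\tag{2}$$
where $A_r$ is the $m\times n$ Sylvester matrix of the filters of source $r$. This is a type-2 block term decomposition (BTD) with two equal factors. TCBSS fits it by least squares, with $A_r$ and $G_{rk}$ treated as unstructured matrices.

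Proposition 3 of [1] gives essential uniqueness if $Rn\le m$, $N\ge3$ and the cores are generic. This forces $R<M$. Tensor decompositions are often unique well beyond the full-column-rank range, so one may hope to treat determined and underdetermined mixtures too. However, every slice $X_k$ is block Toeplitz, whatever the channel. A factor that fits all block Toeplitz matrices is therefore a solution that says nothing about the mixture. We determine when such factors exist.

### 1.1. Related Works

The joint block diagonalization (2) appears in [2]. The guarantee in [1] comes from De Lathauwer [3, Part II], and further sufficient conditions for type-2 BTD are given in [4]. Cai and Li [5] analyze perturbations of joint block diagonalization with a nonsingular factor. Van Eeghem et al. [6] identify underdetermined systems by imposing block-Hankel structure on the factors. To our knowledge, the limits that Toeplitz slices place on the unstructured model have not been determined.

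We borrow three ideas. The exact construction is a block form of Toom–Cook multiplication [7]. The uniqueness proof adapts Kruskal's permutation lemma [8] and its block version [3, Part I]. The approximate construction rests on the low effective dimension of sampled band-limited signals [9]. Quantitative versions of that fact are known for prolate functions [10, 11], and we prove one only to obtain explicit constants. Those results concern a prescribed frequency set, whereas our lower bound must hold for arbitrary non-orthogonal blocks.

### 1.2. Main Contributions

Throughout, $M,R\ge2$, $L\ge1$ and $n<m$. If $n\ge m$, a single block already fits all data. Define
$$q=\Big\lceil\frac mn\Big\rceil\le M,\qquad \kappa=\frac{Rn-m}{M},\qquad \Lambda=\frac{\kappa}{\log(2+L'/\kappa)},$$
with $\Lambda=0$ if $\kappa\le0$. The condition of [1] is $\kappa\le0$.

First, Theorem 1 locates the uniqueness threshold to within one source, provided $L'\ge2q$. With enough lags, generic mixtures decompose uniquely for $R\le2q-3$, while no mixture does for $R\ge2q-1$. For $L\ge4M$, the maximum over all window lengths is exactly $2M-2$.

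Second, Theorem 2 shows that this extended range is unstable. For $\kappa>0$, one factor fits all data to accuracy $3L'^2e^{-\Lambda/(40R)}$. For small $(\kappa+2)/L'$, no factor improves the exponent by more than a constant.

Third, Theorem 3 and Corollary 1 show that global least-squares minimization selects such factors on noisy records, for $R=M$, long windows and a large set of lags.

### 1.3. Paper Organization

Section 2 fixes notation and proves two lemmas. Sections 3 and 4 treat exact and inexact data. Section 5 evaluates the bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations and Operations

We write $[R]=\{1,\dots,R\}$, $e_i$ for standard basis vectors, and $\mathcal P_k$ for the real polynomials of degree less than $k$. A vector $u\in\mathbb R^m=\mathbb R^M\otimes\mathbb R^{L'}$ is identified with $u(z)\in\mathcal P_{L'}^M$. With $a_r(z)=(\sum_\ell a_{ir}[\ell]z^\ell)_{i\le M}$, the vector $A_r^\top u$ lists the coefficients of $u(z)\cdot a_r(z)$.

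Frequencies $\theta$ lie on $\mathbb R/\mathbb Z$. Unmarked integrals are over this circle, and $|E|$ is Lebesgue measure. The unit vectors
$$v(\theta)=L'^{-1/2}(e^{2\pi\mathrm il\theta})_{l=0}^{L'-1}$$
satisfy $L'\int vv^*=I$.

For subspaces $\mathcal A,\mathcal B$ with orthogonal projectors $P_{\mathcal A},P_{\mathcal B}$, put $d(\mathcal A,\mathcal B)=\operatorname{tr}((I-P_{\mathcal B})P_{\mathcal A})$. In equal dimensions $n$, this is the sum of the squared sines of the principal angles. Its mean for a uniformly random $\mathcal B$ is $n(1-n/m)$.

### 2.2. Type-2 BTD of Block Toeplitz Tensors

A *factor* is a tuple $B=(B_1,\dots,B_R)$ of real $m\times n$ matrices of rank $n$. Let $\mathcal B_r$ be the range of $B_r$ and $\mathcal B_S=\sum_{r\in S}\mathcal B_r$. Define $\mathcal A_r$ and $\mathcal A_S$ likewise. Put
$$\mathcal S(B)=\Big\{\sum_rB_rG_rB_r^\top: G_r\in\mathbb R^{n\times n}\Big\},\qquad \operatorname{res}(B)^2=\sum_{k}\operatorname{dist}_F(X_k,\mathcal S(B))^2 .$$
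Thus $\operatorname{res}(B)^2$ is the TCBSS criterion [1, (58)] minimized over the cores. We call (2) *essentially unique* if every factor with zero residual has the ranges $\mathcal A_1,\dots,\mathcal A_R$, in some order.

Let $\mathcal T$ be the space of $m\times m$ matrices made of $M^2$ Toeplitz blocks of size $L'$. Its dimension is $D=M^2(2L'-1)$, and it contains every $X_k$. Our central quantity is
$$\varepsilon(B)=\max_{0\ne X\in\mathcal T}\frac{\operatorname{dist}_F(X,\mathcal S(B))}{\|X\|_F}.$$
Every tensor $\mathcal X$ with slices in $\mathcal T$ satisfies $\operatorname{res}(B)\le\varepsilon(B)\|\mathcal X\|_F$.

### 2.3. Spectral Profiles of a Factor

For $S\subset[R]$, let $P_S$ be the orthogonal projector onto $\mathcal B_{S^c}^\perp$, the space of filters that cancel all blocks outside $S$. Put
$$K_S(\theta)=\frac1M\sum_{i=1}^M\|P_S(e_i\otimes v(\theta))\|^2\in[0,1].$$
This is an even trigonometric polynomial of degree less than $L'$, and it increases with $S$. Its mean is
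$$\alpha_S=\frac{\operatorname{rank}P_S}{m}\ge1-\frac{(R-|S|)n}{m}.\tag{3}$$

**Lemma 1.** *For all $S$ and $\theta$, we have $K_S(\theta)K_{S^c}(\theta)\le\varepsilon(B)^2$.*

*Proof.* The map $X\mapsto P_SXP_{S^c}$ vanishes on $\mathcal S(B)$. Hence it has norm at most $\varepsilon(B)$ on $\mathcal T$ and on its complexification. Apply it to $X=e_ie_j^\top\otimes vv^*$, square, and average over $i,j$. □

**Lemma 2.** *Let $a_r\neq0$. There are unit vectors $h(\theta)\in\mathbb C^M$ such that, for every factor $B$ and every $j$,*
$$d(\mathcal A_r,\mathcal B_j)\ \ge\ L'\!\int\|(I-P_{\mathcal B_j})(h\otimes v)\|^2\ \ge\ \frac{m-n}{M}-(M-1)\kappa-m\,\varepsilon(B)^2.\tag{4}$$

*Proof.* Let $h$ be $a_r(e^{2\pi\mathrm i\theta})$, normalized; this is defined for almost all $\theta$. The matrix $A_r$ maps $(e^{2\pi\mathrm ik\theta})_{k<n}$ to a nonzero multiple of $h\otimes v$. So $Q=L'\int hh^*\otimes vv^*$ has its range in the complexification of $\mathcal A_r$. Since $0\preceq Q\preceq I$, we get $Q\preceq P_{\mathcal A_r}$, which gives the first inequality.

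Put $K=K_{[R]\setminus\{j\}}$ and $K'=K_{\{j\}}$. Completing $h$ to an orthonormal basis shows that the integrand is at least $MK-(M-1)$. Being nonnegative, it is also at least
$$(1-K')(MK-M+1)\ge MK-M\varepsilon(B)^2-(M-1)(1-K').$$
Now integrate, using (3) and $(R-1)n=m-n+M\kappa$. □

## 3. Exact Data: The Uniqueness Threshold

Let $\rho_r$ be the autocorrelation of source $r$. Here *generic* means outside the zero set of a nonzero polynomial in the filter taps and the finitely many values $\rho_r(j)$, $j\ge0$, that enter (2). In particular, the cores keep their true Toeplitz structure.

**Theorem 1.**

*(a) If $L'\ge2q$ and $R\ge2q-1$, some factor has $\varepsilon(B)=0$. Moreover, (2) is not essentially unique for any channel, sources or lags.*

*(b) Suppose that $N\ge2Rn$ distinct lags are used. Then (2) is generically essentially unique if $R\le\max(2,2q-3)$, and also if $R\le2M-2$ and $L'>(2M-1)L$.*

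If $L\ge4M$, then $2\le q<L'/4+1$, so $L'>2q$ holds automatically. In that case, the largest $R$ for which (2) can be essentially unique is exactly $2M-2$.

Part (a) needs a covering lemma.

**Lemma 3.** *Let $l_1,\dots,l_a\ge q$ and $0\le c<q$ be integers. There are $\lceil(\sum_il_i-c)/q\rceil$ vectors $f_j\in\mathbb R[y]^a$ such that*
$$\bigoplus_i\mathcal P_{l_i}e_i\subset\mathcal P_ce_1+\sum_j\mathcal P_qf_j .$$

*Proof.* We use induction on $a$. Write $l_1-c=pq+b$ with $0\le b<q$. Together with $\mathcal P_ce_1$, the $p$ vectors $y^{c+jq}e_1$, $0\le j<p$, cover $\mathcal P_{l_1-b}e_1$. If $b=0$, continue on the remaining coordinates with $c=0$. If $b>0$ and $a=1$, add the vector $y^{l_1-q}e_1$.

Otherwise add $f=y^{l_1-q}e_1+e_2$. Modulo what is already covered, the multiples $y^jf$ with $j<q-b$ give $\mathcal P_{q-b}e_2$. By induction, $\lceil(\sum_{i\ge2}l_i-q+b)/q\rceil$ further vectors cover all $\mathcal P_{l_i}e_i$ with $i\ge2$. Since $l_2\ge q$, the remaining multiples of $f$ then cover the rest of $\mathcal P_{l_1}e_1$. The number of vectors is as claimed. □

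*Proof of Theorem 1.* Part (b) is proved in Appendix A. For (a), put $y=z+z^{-1}$. The Laurent polynomials with exponents from $-\lfloor(L'-1)/2\rfloor$ to $\lfloor L'/2\rfloor$ form the space
$$\mathcal P_{\lceil L'/2\rceil}(y)\oplus z\,\mathcal P_{\lfloor L'/2\rfloor}(y).$$
Apply Lemma 3 with $c=0$ and $2M$ lengths, each at least $q$, whose sum is $m\le qn$. We obtain an $M\times n$ Laurent polynomial matrix $F$ and a linear map $u\mapsto w_u\in\mathcal P_q^n$ such that
$$u(z)=F(z)\,w_u(y)\qquad\text{for all }u\in\mathcal P_{L'}^M .$$
For real $\xi$, define the $m\times n$ matrix $B(\xi)$ by $B(\xi)^\top u=w_u(\xi)$.

Every $X\in\mathcal T$ can be written as $u^\top Xu'=\varphi\big(u(1/z)u'(z)^\top\big)$, with $\varphi$ a real linear functional on Laurent polynomial matrices. Take distinct reals $\xi_1,\dots,\xi_R$, with Lagrange polynomials $\ell_j$. The variable $y$ is invariant under $z\mapsto1/z$, and $w_uw_{u'}^\top$ has degree at most $2q-2<R$. Therefore
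$$u(1/z)u'(z)^\top=\sum_{j=1}^R\ell_j(y)\,F(1/z)\,w_u(\xi_j)w_{u'}(\xi_j)^\top F(z)^\top .$$
Applying $\varphi$ gives $X=\sum_jB(\xi_j)G_jB(\xi_j)^\top$ for some real $G_j$. Enlarging the ranges to dimension $n$ where necessary gives a factor with $\varepsilon(B)=0$.

If $w_u$ vanishes at $q$ points, then $u=0$. So a proper subspace of $\mathbb R^m$ contains the range of $B(\xi)$ for at most $q-1$ values of $\xi$. A second choice of nodes therefore gives a factor with $\varepsilon=0$ that shares no block range with the first. □

## 4. Inexact Data: Instability Beyond the Rank Condition

### 4.1. Optimal Channel-Independent Approximation

Write $\kappa_+=\max(\kappa,0)$.

**Theorem 2.**

*(a) Let $\kappa>0$, and let $\sigma>0$ satisfy*
$$R\sigma\Big[5+4\log\Big(1+\frac{L'}{R\sigma}\Big)\Big]\le\kappa.\tag{5}$$
*The value $\sigma=\Lambda/(40R)$ is admissible. There is a factor $B^\circ$, depending only on $M,R,L,L',\sigma$, such that*
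$$\varepsilon(B^\circ)\le3L'^2e^{-\sigma}\qquad\text{and}\qquad d(\mathcal A_r,\mathcal B^\circ_j)\ge L'-\lceil n/M\rceil$$
*for every $j$ and every nonzero filter $a_r$.*

*(b) If $R\le2q-2$, every factor has $\varepsilon(B)\ge4^{-L'}/m$.*

*(c) There are absolute constants $c,C>0$ such that, if $\kappa_++2\le L'/400^2$, every factor has*
$$\varepsilon(B)\ge c\,L'^{-3/2}e^{-C\Lambda/R}.$$

By (c), for large $L'$ the error is at least $cL'^{-3/2}$ throughout the range $\kappa\le0$ of [1]. By (a), it is smaller than any power of $L'$ once $\kappa\gg R\log^2L'$.

*Proof.* (a) We first check admissibility. Put $x=L'/\kappa$ and $\ell=\log(2+x)\ge\log2$. For $R\sigma=\kappa/(40\ell)$, we have $1+L'/(R\sigma)\le40(2+x)^2$. The bracket in (5) is thus at most $5+4\log40+8\ell\le40\ell$.

Block $j$ will serve the band $\pm I_j$, where $I_j=[\frac{j-1}{2R},\frac j{2R}]$. Extend $I_j$ by $b=\sigma/(4L')$ at both ends, within $\mathbb R$, and let $\Delta(\theta)$ be the distance to the nearer new end. On the extended interval, place the density
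$$L'+\frac{\sigma}{\max(\Delta(\theta),2b)} .$$
By (5), its total mass $\mu$ satisfies
$$\mu\le\frac{L'}{2R}+\sigma\Big[\frac52+2\log\Big(1+\frac{L'}{R\sigma}\Big)\Big]\le\frac{L'+\kappa}{2R}=\frac n{2M}.$$
Choose as nodes the points where the cumulative mass is $1,2,\dots,\lfloor\mu\rfloor$. Let $V_j\subset\mathbb R^{L'}$ be spanned by the real and imaginary parts of $v$ at the nodes. Then $\dim V_j\le n/M$. Choose $V_j'\supset V_j$ of dimension $\lceil n/M\rceil$, and an $n$-dimensional space
$$\mathbb R^M\otimes V_j\subset\mathcal B_j^\circ\subset\mathbb R^M\otimes V_j'.$$
The first inequality in (4) gives $d(\mathcal A_r,\mathcal B_j^\circ)\ge L'-\dim V_j'$.

The bound on $\varepsilon$ is trivial for $\sigma<1$, so let $\sigma\ge1$. Take a unit vector $u\in\mathbb C^{L'}$ orthogonal to $V_j$. The entire function $f(\theta)=e^{-\pi\mathrm i(L'-1)\theta}u^\top v(\theta)$ vanishes at the nodes, and $|f(\theta)|\le e^{\pi L'|\operatorname{Im}\theta|}$.

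Fix $\theta_0\in I_j$ and put $r=\Delta(\theta_0)\ge b$. Within distance $r$ of $\theta_0$, the density is at least $L'+\sigma/(2r)$. Hence $\mu_0=2L'r+\sigma$ lies in $[1,\mu]$, and for $t\le r$ at least $\mu_0t/r-1$ nodes lie within distance $t$ of $\theta_0$. Jensen's formula gives
$$\log|f(\theta_0)|\le2L'r-\int_{r/\mu_0}^r\Big(\frac{\mu_0t}r-1\Big)\frac{dt}t=1-\sigma+\log\mu_0 .$$
Let $\Pi_j$ project onto $V_j$. Since $\mu\le L'/2$, we obtain $\|v-\Pi_jv\|\le\frac12L'e^{1-\sigma}$ on $I_j$, and by conjugation on $-I_j$.

Each $X\in\mathcal T$ equals $L'\int\Phi\otimes vv^*$, where its symbol $\Phi$ satisfies $\int\|\Phi\|_F^2\le\|X\|_F^2$. Replace $vv^*$ by $\Pi_jvv^*\Pi_j$ on $\pm I_j$, and take the real part. The result lies in $\mathcal S(B^\circ)$, within $L'^2e^{1-\sigma}\|X\|_F$ of $X$.

(b) Take $|S|=\lfloor R/2\rfloor$. Since $\lceil R/2\rceil n<m$, both $\alpha_S$ and $\alpha_{S^c}$ are at least $1/m$. By Mahler's inequality [12], each coefficient of a polynomial $g$ of degree $k$ is at most $2^k\exp\int\log|g(e^{2\pi\mathrm i\theta})|$ in modulus. So the geometric means of $K_S$ and $K_{S^c}$ are at least $4^{-L'}/m$. Lemma 1 finishes the proof.

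(c) See Appendix B. □

### 4.2. Sample Size Analysis

Consider one record $x[t]=\bar x[t]+\nu g[t]$, $1\le t\le T$. The clean signal $\bar x$ is arbitrary and fixed, $\nu>0$, and the $g[t]$ are independent standard Gaussian vectors. Random sources are covered by conditioning. Put $\mathrm{SNR}=\sum_t\|\bar x[t]\|^2/(MT\nu^2)$.

Extend the record by zeros and use the usual estimates
$$X_k=\frac1T\sum_t\underline x[t]\underline x[t-\tau_k]^\top\in\mathcal T .$$
Let $\mathcal X$ be the resulting tensor. Put $H=2DL'$ and $\varepsilon_0=3L'^2e^{-\Lambda/(40R)}$. By Theorem 2, when $\kappa>0$ every global minimizer of the criterion satisfies
$$\operatorname{res}(B)\le\varepsilon_0\|\mathcal X\|_F.\tag{6}$$

**Theorem 3.** *Let $\kappa>0$ and $T\ge5000M^4H^3$. Suppose that the lags include $L',3L',\dots,(2D-1)L'$. With probability at least $0.9$, every factor satisfying (6) has*
$$\varepsilon(B)\le900\,D^{3/2}m\sqrt N\;T(1+\mathrm{SNR})\,\varepsilon_0 .$$

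*Proof.* See Appendix C. □

When this bound is small, a factor that fits the record optimally also fits the covariances of every other mixture.

**Corollary 1.** *Fix $R=M$ and an integer $\lambda\ge2M$. Let $L'=\lambda L$, use exactly the $D$ lags of Theorem 3, and let $L\to\infty$. The population tensor is generically essentially unique. Nevertheless, if*
$$5000M^4H^3\le T\le\frac1{1+\mathrm{SNR}}\exp\Big(\frac{L}{50M\log(2+\lambda)}\Big),$$
*then with probability at least $0.9$ every factor satisfying (6), and hence every global minimizer, has*
$$\frac{d(\mathcal A_r,\mathcal B_j)}{n}\ge1-\frac1M-\frac M{\lambda+1}-o(1)$$
*for all $j$ and all $r$ with $a_r\ne0$.*

*Proof.* White noise does not affect the population slices at these lags. Theorem 1(b) applies, since $D\ge2Rn$, $R\le2M-2$ and $L'>(2M-1)L$. Here $\kappa=L$ and $\Lambda=L/\log(2+\lambda)$, so the bound of Theorem 3 tends to zero exponentially. Substitute it into (4). □

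The lower limit on $T$ is $O(L^6)$. A random subspace has mean error below $1-1/M$ on this scale, so for large $\lambda$ the minimizers are almost as inaccurate as a random guess.

The failure can occur when the data reveal the channel plainly. Let $a_r=e_r+z^Le_{r+1}$, with indices modulo $M$. Let $s_r[t]=w_r[t]+w_r[t-(4r-1)L']$, where the $w_r$ are independent standard white Gaussian sequences. The population slice at lag $(4r-1)L'$ is then $A_rA_r^\top$, whose nonzero eigenvalues are $1$ and $2$. For fixed $\nu$, a singular value decomposition of that one slice recovers $\mathcal A_r$ from polynomially many samples. The lower bound of Corollary 1 still applies.

## 5. Numerical Examples

The following values are evaluations of the theorems.

The electromyography experiment in [1] uses $M=3$, $L=34$, $L'=68$ and two sources. The table shows that a third source destroys uniqueness at this window length, and that one more sample per window restores it. The third column assumes generic data and $N\ge2Rn$.

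| $L'$ | Condition of [1] | Unique, Theorem 1(b) | Never unique, Theorem 1(a) |
|---|---|---|---|
| 68 | $R\le2$ | $R\le2$ | $R\ge3$ |
| 69 | $R\le2$ | $R\le3$ | $R\ge5$ |
| 171 | $R\le2$ | $R\le4$ | $R\ge5$ |

For an acoustic example, take $M=R=3$, $L=4096$ (256 ms at 16 kHz) and $L'=8193$. With enough lags, the decomposition is generically unique. But $\sigma=68$ satisfies (5). Hence one fixed factor fits every such covariance tensor with relative error below $10^{-21}$, although $d(\mathcal A_r,\mathcal B_j^\circ)\ge4096$ for every nonzero filter.

## 6. Conclusions

For long filters and exact data, the second-order TCBSS model extends from fewer than $M$ sources to exactly $2M-2$. Beyond the rank condition of [1], however, a partition of the spectrum into bands fits the data with an error exponentially small in $\Lambda/R$.

These limits concern the second-order criterion with unstructured factors. They do not cover its fourth-order extension, estimators that enforce the Sylvester structure, or local minimizers reached from a good initialization. Theorem 1 leaves open the case $R=2q-2\ge4$ with $L'\le(2M-1)L$, and gives no upper limit when $L'<2q$.

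## Appendix A. Proof of Theorem 1(b)

The proof has three stages: (i) generic rank properties; (ii) matching sums of $\lfloor R/2\rfloor$ blocks; and (iii) descending to single blocks. All cases have $R\le2q-2$, because $L'>(2M-1)L$ implies $q=M$.

**Stage (i).** The following properties hold generically.

*(G1) For all $S$, $\dim\mathcal A_S=\min(|S|n,m)$.*

This dimension is the rank of $u\mapsto(u\cdot a_r)_{r\in S}$. For $|S|<M$, we use the result of Van Dooren and Dopico [13, Sections 4–5]: all Sylvester matrices of a generic polynomial matrix of degree at most $L$, with more columns than rows, have full rank. For $|S|\ge M$, the $a_r$ generically span $\mathbb R(z)^M$, so the map is injective.

*(G2) The matrix $[\rho_r(\tau_k+j)]$, with rows $k$ and columns $(r,j)$, $|j|<n$, has full column rank.*

It suffices to exhibit even sequences with this property. Take $\rho_r(t)=\sum_{l=1}^n(\zeta_{rl}^t+\zeta_{rl}^{-t})$ with distinct $\zeta_{rl}>1$. The matrix factors into an $N\times2Rn$ generalized Vandermonde matrix with distinct positive nodes, and a block diagonal matrix of $2n\times(2n-1)$ scaled Vandermonde blocks. Both have full column rank.

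*(G3) Let $L'>(2M-1)L$ and $|C|=M-2$, and let $i,j,l\notin C$ be distinct. Then $\mathcal A_{C\cup i}\cap\mathcal A_{C\cup j}\cap\mathcal A_{C\cup l}=\mathcal A_C$.*

Define $c_i(z)$ by $c_i\cdot w=\det[(a_r)_{r\in C},a_i,w]$, and likewise $c_j,c_l$. Put $b=m-(M-1)n=L'-(M-1)L>ML$. By (G1), $\mathcal A_{C\cup i}^\perp=c_i\mathcal P_b$. The vector $c_l$ has degree $(M-1)L$ and coprime entries, since otherwise $\mathcal A_{C\cup l}^\perp$ would have dimension above $b$. So $c_l\cdot a_i$ and $c_l\cdot a_j$ are generically coprime, of degree $ML$.

Suppose that $f_ic_i+f_jc_j+f_lc_l=0$ with $f_i,f_j,f_l\in\mathcal P_b$. Taking the product with $a_l$ gives $f_i(c_l\cdot a_i)+f_j(c_l\cdot a_j)=0$. Thus $f_i$ is a multiple of $c_l\cdot a_j$, and it determines $f_j$ and $f_l$. The relations therefore have dimension at most $b-ML$. The three orthogonal complements span at least $2b+ML=m-(M-2)n$ dimensions, which proves (G3).

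**Stage (ii).** Let $\operatorname{res}(B)=0$, and put $\pi(S)=\{r:\mathcal A_r\subset\mathcal B_S\}$. For $u\perp\mathcal B_S$ and $u'\perp\mathcal B_{S^c}$,
$$0=u^\top X_ku'=\sum_{r,j}p_{rj}\,\rho_r(\tau_k+j),\qquad\text{where}\quad\sum_jp_{rj}z^j=(u\cdot a_r)(1/z)\,(u'\cdot a_r)(z).$$
By (G2), each of these products is zero, so $u\cdot a_r=0$ or $u'\cdot a_r=0$. As $u$ and $u'$ are arbitrary,
$$\pi(S)\cup\pi(S^c)=[R].\tag{7}$$
By (G1), $|\pi(S)|\le|S|$ whenever $|S|\le q-1$.

Let $(\mathrm H_k)$ be the statement that $\pi$ maps the $k$-subsets injectively to $k$-subsets. For $k\le q-1$, it implies that $\mathcal B_S=\mathcal A_{\pi(S)}$ has dimension $kn$ whenever $|S|=k$.

Take $k=\lfloor R/2\rfloor$. By (7), $|\pi(S)|=k$ for $|S|=k$. Suppose that distinct $k$-subsets $S,S'$ had the same image. Then $U=S\cup S'$ would satisfy $\mathcal B_U=\mathcal B_S$, so $|\pi(U)|=k$ and $|\pi(U^c)|<R-k$. This contradicts (7), so $(\mathrm H_k)$ holds.

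**Stage (iii).** Assume $(\mathrm H_k)$ with $2\le k\le R/2$, and put $b=\min(n,m-kn)$. Either $b=n$, or $k=M-1$ and $L'>(2M-1)L$. In both cases $b>n/2$.

Fix $S$ with $|S|=k-1$. Then $\dim\mathcal B_S=(k-1)n$. The $R-k+1$ sets $F_j=\pi(S\cup j)$, $j\notin S$, are distinct, and each $\mathcal A_{F_j}$ contains $\mathcal B_S$. By (G1), two of these spaces meet in dimension at most $kn-b$.

If $r$ belongs to two of the $F_j$, then $\mathcal A_r$ adds at most $n-b<b$ dimensions to $\mathcal B_S$. It therefore adds fewer than $b$ dimensions to every $\mathcal A_{F_j}$, and (G1) forces $r\in F_j$ for all $j$. So the $F_j$ are pairwise disjoint outside their common intersection $C$, and
$$|C|+(R-k+1)(k-|C|)\le R .$$
This gives $|C|=k-1$.

Now $\bigcap_j\mathcal A_{F_j}=\mathcal A_C$, by the dimension bound if $b=n$ and by (G3) otherwise. Hence $\mathcal B_S=\mathcal A_C$ and $\pi(S)=C$. Distinct $(k-1)$-subsets have distinct spaces $\mathcal B_S$, since any $k$ blocks are independent. Thus $(\mathrm H_{k-1})$ holds. Finally, $(\mathrm H_1)$ is essential uniqueness. □

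## Appendix B. Proof of Theorem 2(c)

For a smooth real function $f$ on the circle, Parseval's identity gives
$$\mathcal E(f):=\sum_{j\ge1}j|\hat f(j)|^2=\int_0^1\frac{\|f(\cdot-t)-f\|_2^2}{8\sin^2\pi t}\,dt.\tag{8}$$
We also use the Bernstein–Szegő case of the strong Szegő theorem [14]. If $p$ is a strictly positive trigonometric polynomial of degree at most $L'$, then the Toeplitz matrix $\Gamma=L'\int vv^*/p$ satisfies
$$\log\det\Gamma+L'\!\int\log p=\mathcal E(\log p).\tag{9}$$

Let $\varepsilon>0$ be any upper bound for $\varepsilon(B)$, and put
$$k=\kappa_++2,\qquad\gamma=k/L',\qquad\delta=L'\varepsilon^2,\qquad\sigma=\log(1/\delta).$$
If $\sigma\le2\log(2L')$, then $\varepsilon\ge\frac12L'^{-3/2}$ and we are done. Assume otherwise.

The sets $E_S=\{K_S\ge1/L'\}$ increase with $S$, and $|E_S|\ge\alpha_S-1/L'$. Lemma 1 and (3) give
$$E_S\cap E_{S^c}=\emptyset,\qquad|E_S|\ge\frac{|S|}R-\gamma,\qquad|E_S|+|E_{S^c}|\ge1-\gamma.\tag{10}$$
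We (i) bound $\mathcal E(\log(K_S+\delta))$ from above for every $S$; (ii) choose $S$ so that $E_S$ oscillates; and (iii) bound the same quantity from below.

**Stage (i).** Write $K,K',\alpha,\alpha'$ for $K_S,K_{S^c},\alpha_S,\alpha_{S^c}$, and let $p=K+\delta$. Lemma 1 gives $KK'/\delta\le1/L'$. Splitting with the weights $1-K'$ and $K'$, we obtain the pointwise bounds
$$\frac Kp\le1-K'+\frac1{L'},\qquad\log p\le\delta-\sigma K'+\frac1{L'}.\tag{11}$$

Apply Hadamard's inequality to $I_M\otimes\Gamma$, in an orthonormal basis whose first $\alpha m$ vectors span the range of $P_S$. The first $\alpha m$ diagonal entries sum to $m\int K/p$, and for them we use $\log x\le x-1$. The others are at most $1/\delta$. Hence
$$\log\det\Gamma\le L'(1-\alpha-\alpha')+1+(1-\alpha)L'\sigma .$$
By (11), $L'\int\log p\le2-\alpha'L'\sigma$. By (3), $L'(1-\alpha-\alpha')\le\kappa_+$. So (9) yields
$$\mathcal E(\log p)\le\kappa_+(\sigma+1)+3\le2k\sigma.\tag{12}$$

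**Stage (ii).** Put $J=\max(1,\lfloor R/48\rfloor)\ge R/96$. We claim that some $S$ satisfies
$$\sum_{|j|\ge J}|\widehat{\mathbf 1_{E_S}}(j)|^2\ge\frac1{144}.\tag{13}$$
If $R<48$, take $|S|=\lfloor R/2\rfloor$. By (10), $|E_S|\in[\frac14,\frac34]$, so the sum equals $|E_S|(1-|E_S|)\ge3/16$.

Let $R\ge48$. By Hoeffding's inequality, a Hamming ball of radius $R/4$ contains at most a fraction $e^{-R/8}$ of all subsets. A greedy choice thus gives at least $e^{R/8}$ subsets with pairwise distances above $R/4$. Since $E_{S\setminus S'}\subset E_S\setminus E_{S'}$, any two of them satisfy
$$\|\mathbf 1_{E_S}-\mathbf 1_{E_{S'}}\|_2^2\ge\tfrac14-2\gamma>\tfrac19 .$$
Suppose that (13) failed for all of them. Their projections onto the frequencies $|j|<J$ would be $\frac16$-separated points in a unit ball of real dimension $2J-1$. Comparing volumes allows at most $13^{2J-1}<e^{R/8}$ such points. This contradiction proves the claim.

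**Stage (iii).** Fix $S$ as in (13), and write $E=E_S$. The function
$$\psi(t)=|(E+t)\setminus E|=\sum_j(1-\cos2\pi jt)\,|\widehat{\mathbf 1_E}(j)|^2$$
is subadditive. For $|j|\ge J$, the mean of $1-\cos2\pi jt$ over $[0,1/J]$ is at least $1-1/(2\pi)$. So $\int_0^{1/J}\psi\ge a/J$ with $a=1/200$. Since $\psi(lt)\le l\psi(t)$, every integer $1\le l\le a/(2\gamma)$ satisfies
$$\int_0^{1/(lJ)}(\psi-\gamma)_+\ge\frac a{l^2J}-\frac\gamma{lJ}\ge\frac a{2l^2J}.$$
Using $t^{-2}\ge J^2\sum_{l\le1/(Jt)}l$ and $L'/k\ge400^2$, we get
$$\int_0^1\frac{(\psi(t)-\gamma)_+}{t^2}\,dt\ge\frac{aJ}2\log\frac a{2\gamma}\ge\frac{aJ}4\log\frac{L'}k .$$

On $E$ we have $p\ge1/L'$. On $E_{S^c}$, Lemma 1 gives $p\le2\delta$. The values of $\log p$ on these two sets thus differ by at least $\sigma-\log(2L')\ge\sigma/2$. By (10), $|(E+t)\cap E_{S^c}|\ge\psi(t)-\gamma$. Hence (8) gives
$$\mathcal E(\log p)\ge\frac{\sigma^2}{32\pi^2}\cdot\frac{aJ}4\log\frac{L'}k .$$
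Comparing with (12), we obtain, for absolute constants $C_1,C_2$,
$$\sigma\le\frac{C_1k}{R\log(L'/k)}\le\frac{C_2(\Lambda+1)}R .$$
The last step uses $k\le4$ if $\kappa\le2$, and $k\le2\kappa$ otherwise. Since $\varepsilon^2=e^{-\sigma}/L'$, the proof is complete. □

## Appendix C. Proof of Theorem 3

We show that (i) the sample covariances have a nondegenerate Gaussian component, and (ii) the $D$ prescribed slices therefore form a basis of $\mathcal T$ with a controlled inverse.

**Stage (i).** Let $c\in\mathbb R^w$, $w=M^2H$, list the entries of $C[\tau]=T^{-1}\sum_tx[t]x[t-\tau]^\top$ for $1\le\tau\le H$. The slice at lag $\tau$ is made of the matrices $C[\tau+j]$, $|j|<L'$. So the $D$ prescribed slices use disjoint coordinates of $c$.

Choose $p=\lfloor T/(2H+1)\rfloor\ge1560w^2$ disjoint windows of length $2H+1$ in the record, with centers $t_1,\dots,t_p$. Condition on the noise at all other times. No product in $c$ involves two centers. Hence $c$ is Gaussian with covariance $(\nu/T)^2Z^\top Z$, where
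$$(ZQ)_k=\sum_{\tau=1}^H\big(Q[\tau]\,x[t_k-\tau]+Q[\tau]^\top x[t_k+\tau]\big),\qquad k\le p,$$
for $Q=(Q[1],\dots,Q[H])\in\mathbb R^w$.

Write $Z=Z_0+\nu W$, where $Z_0$ is formed from $\bar x$. In window $k$, column $(i,j,\tau)$ of $W$ is $e_ig_j[t_k-\tau]+e_jg_i[t_k+\tau]$. This vector has covariance at most $2I$, and the fourth moment of its norm is at most $12$. Different windows are independent, and $\mathbb E\,W^\top W=2pI$. Let $\Pi$ project onto the range of $Z_0$, which has dimension at most $w$. Then
$$\mathbb E\|W^\top W-2pI\|_F^2\le12pw^2,\qquad\mathbb E\|\Pi W\|_F^2\le2w^2 .$$
By Markov's inequality, both $\|W^\top W-2pI\|_F$ and $\|\Pi W\|_F^2$ are at most $p/2$, except with probability at most $52w^2/p\le1/30$. On that event,
$$Z^\top Z\succeq\nu^2W^\top(I-\Pi)W\succeq\nu^2pI .$$
So the conditional covariance of $c$ is at least $\eta^2I$, with $\eta=\nu^2/T$.

**Stage (ii).** We use the distance-to-span argument of smoothed analysis [15]. Number the prescribed slices $X_1,\dots,X_D$. Condition further on all of them except $X_i$. The coordinates of $X_i$ still have covariance at least $\eta^2I$, because Schur complements preserve this bound. The component of $X_i$ along a unit normal in $\mathcal T$ to the other slices is therefore Gaussian, with variance at least $\eta^2$.

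Put $\beta=\eta/(30D)$. By a union bound, except with probability $1/30$, each $X_i$ is at distance at least $\beta$ from the span of the others. Every $X\in\mathcal T$ is then $\sum_i\xi_iX_i$ with $\|\xi\|\le\sqrt D\,\|X\|_F/\beta$. Since $\mathcal S(B)$ is a linear space, all factors simultaneously satisfy
$$\varepsilon(B)\le30D^{3/2}T\nu^{-2}\operatorname{res}(B).\tag{14}$$

Finally, every slice has Frobenius norm at most $(L'/T)\sum_t\|x[t]\|^2$, whose mean is $m\nu^2(1+\mathrm{SNR})$. Except with probability $1/30$, we thus have $\|\mathcal X\|_F\le30\sqrt N\,m\nu^2(1+\mathrm{SNR})$. Combining this with (6) and (14) proves the theorem. □
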